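# Exact learning rates of least-square regularized regression with uniformly ergodic Markov chain samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Li and Xu proved that least-square regularized regression learns from a uniformly ergodic Markov chain at the rate $m^{-\beta/((1+\beta)(2+s))}$, where $\beta$ is the approximation exponent and $s$ the complexity exponent. We determine the worst-case rate of the same algorithm under the same conditions, up to constant factors, jointly in the sample size, the mixing time and the confidence level. We first prove an oracle inequality with exponential confidence and no extraneous logarithm, down to the smallest regularization parameter for which it can hold. We then derive the rates for all $0<\beta\le1$ and $s>0$, and show that no estimator with values in the hypothesis space improves them.

*Keywords:* Regularized regression; Markov chain; Mixing time; Oracle inequality; Minimax rate

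## 1. Introduction

Regularized least squares in a reproducing kernel Hilbert space $\mathcal H$ has been studied mostly for independent samples. Caponnetto and De Vito [2] found the optimal rates for targets in $\mathcal H$. Steinwart et al. [3] treated rougher targets by clipping the estimator. Lin et al. [4] and Fischer and Steinwart [5] analysed the unclipped estimator through concentration of the covariance operator, which costs a power of $\ln m$ when the target is rough. Mourtada and Rosasco [6] avoided this concentration by an exchangeability argument. Their bound is in expectation, and they note that such arguments generally do not give deviation bounds.

Less is known for dependent samples. Zou, Li and Xu [1] obtained the rate $m^{-\beta/((1+\beta)(2+s))}$ for uniformly ergodic Markov chains. Hang and Steinwart [7] came close to the i.i.d. rates for clipped estimators under geometric mixing, and Blanchard and Zadorozhnyi [8] did so for spectral algorithms with targets in $\mathcal H$. Kachaiev et al. [9] proved the rate $m^{-1/2}$ for one-step prediction of a uniformly ergodic chain. More recently, Kachaiev et al. [10] reached the i.i.d. exponent for that problem, assuming stationarity, a spectral gap, a kernel-dependent contraction condition and a target in $\mathcal H$. The following example indicates what dependence must cost.

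**Example 1.** At each step a sensor takes a fresh reading from a distribution $\pi$ with probability $p$, and otherwise repeats its last reading. This is a reversible, uniformly ergodic chain, and $m$ steps contain about $pm$ independent observations.

We show that, up to constants, no uniformly ergodic chain is harder in the worst case than the chain of Example 1 with the same mixing time. We need no stationarity, reversibility, clipping or embedding condition. The difficulty is that the best regularization parameter can be so small that the regularized empirical and population covariance operators are not comparable. We overcome it by adding fresh blocks to the sample and counting the ways to remove them again in decreasing order of their errors.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

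## 2. Preliminaries

### 2.1. The sampling process

Let $\mathcal X$ be a compact subset of a Euclidean space and $\mathcal Z=\mathcal X\times[-M,M]$. Let $z_i=(x_i,y_i)$, $i\ge1$, be a Markov chain on $\mathcal Z$ with transition kernel $P$, stationary distribution $\pi$ and an arbitrary initial distribution. We write $\pi\varphi=\int\varphi\,d\pi$, and $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm.

**Definition 1.** The chain is *uniformly ergodic* if $\sup_z\|P^k(\cdot|z)-\pi\|_{TV}\le\gamma\rho^k$ for some $\gamma<\infty$, $\rho<1$ and all $k\ge1$. A *mixing time* is any integer $\tau\ge1$ with $\sup_z\|P^\tau(\cdot|z)-\pi\|_{TV}\le1/8$. We put $n=m/\tau$.

Any positive integer $\tau\ge\ln(8\gamma)/\ln(1/\rho)$ will do. Since $P^\tau$ contracts total variation by a factor of at most $1/4$,
$$\sup_z\|P^k(\cdot|z)-\pi\|_{TV}\le d_k:=4^{-\lfloor k/\tau\rfloor},\qquad k\ge0.\tag{1}$$

### 2.2. The regularized algorithm

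Let $K$ be a Mercer kernel on $\mathcal X$ with Hilbert space $\mathcal H$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Let $f^*$ be a version of the regression function of $\pi$ with $|f^*|\le M$. The risk $\mathcal E(f)=\int(f(x)-y)^2d\pi$ satisfies $\mathcal E(f)-\mathcal E(f^*)=\|f-f^*\|_\pi^2$. The algorithm is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{2}$$

**Definition 2.** With $T=\int K_x\otimes K_x\,d\pi$, the *regularization error* and the *capacity* are
$$D(\lambda)=\min_{f\in\mathcal H}\{\|f-f^*\|_\pi^2+\lambda\|f\|_K^2\},\qquad\Gamma(\lambda)=\ln\det(1+T/\lambda).$$

We denote the minimizer by $f_\lambda$. Note that $\operatorname{Tr}T(T+\lambda)^{-1}\le\Gamma(\lambda)\le\kappa^2/\lambda$.

**Definition 3** (see [1]). Let $\mathcal N(\varepsilon)$ be the covering number of the unit ball of $\mathcal H$ in the supremum norm. The space has *complexity exponent* $s>0$ if $\ln\mathcal N(\varepsilon)\le C_s\varepsilon^{-s}$ for all $\varepsilon>0$.

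## 3. Main results

Our first result needs no condition on the capacity or on the smoothness of the target.

**Theorem 1.** *There is a universal constant $C_*$ with the following property. Let the chain be uniformly ergodic and put $\lambda_0=C_*\kappa^2\tau/m$. For any $\lambda\ge\lambda_0$ and $0<\delta\le1/2$, with probability at least $1-\delta$,*
$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le C_*\Big(\frac2\delta\Big)^{\lambda_0/\lambda}\Big[D(\lambda)+\frac{M^2\tau}{m}\Big(\Gamma(\lambda)+\ln\frac2\delta\Big)\Big].\tag{3}$$
*In particular, the factor before the bracket is at most $eC_*$ when $\lambda\ge\lambda_0\ln(2/\delta)$.*

Integrating (3) over $\delta$ gives a bound in expectation.

**Corollary 1.** *For $\lambda\ge2\lambda_0$, the expected excess error is at most a universal constant times $D(\lambda)+M^2\tau(\Gamma(\lambda)+1)/m$.*

**Remark 1.** For bounded outputs, Corollary 1 is a Markov chain counterpart of [6, Theorem 1], with $\Gamma$ in place of the effective dimension. Deviation bounds based on operator concentration, such as [4,5], lose a logarithm of the effective dimension either in the bound or in the condition on $\lambda$. Theorem 1 loses it in neither. The threshold $\lambda_0\ln(2/\delta)$ has the right order, as Remark 4 shows.

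For $n\ge3$ and $0<\beta\le1$ define
$$\lambda_n=\begin{cases}n^{-2/(2\beta+s)},&0<s<2,\\[2pt] \big(n(\ln n)^{2/s}\big)^{-1/(1+\beta)},&s\ge2,\end{cases}\qquad \mathcal R(n,\delta)=\lambda_n^\beta+\Big(\frac{\ln(2/\delta)}n\Big)^\beta .$$

**Theorem 2.** *Let the chain be uniformly ergodic, let $\mathcal H$ have complexity exponent $s$, and let $D(\lambda)\le C_0\lambda^\beta$ for all $\lambda>0$. Suppose that $n\ge3$, $0<\delta\le1/2$ and $\ln(2/\delta)\le n$. Take $\lambda=\max\{\lambda_n,\lambda_0\ln(2/\delta)\}$. Then, with probability at least $1-\delta$,*
$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le\widetilde C\,\mathcal R(m/\tau,\delta),$$
*where $\widetilde C$ depends only on $C_0,C_s,\kappa,M,s,\beta$.*

The next theorem shows that this rate is exact.

**Theorem 3.** *For every $s>0$ there is a Mercer kernel with complexity exponent $s$ on a compact subset of $\mathbb R^2$ with the following property. Let $0<\beta\le1$, $\tau\in\mathbb N$, $n=m/\tau\ge3$, $0<\delta\le1/8$ and $\ln(2/\delta)\le n$. For every measurable $\hat f:\mathcal Z^m\to\mathcal H$ there is a stationary reversible chain with mixing time $\tau$, $M=1$ and $D(\lambda)\le\lambda^\beta$ for all $\lambda>0$, such that*
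$$\operatorname{Prob}\{\mathcal E(\hat f)-\mathcal E(f^*)\ge c\,\mathcal R(n,\delta)\}>\delta .$$
*Here $c>0$ depends only on $s$ and $\beta$. With $\lambda_n^\beta$ in place of $\mathcal R(n,\delta)$, this holds also for estimators with values outside $\mathcal H$.*

**Remark 2.** At fixed confidence, the exact worst-case rates are therefore as follows.

| Range | Rate, with $n=m/\tau$ |
|---|---|
| $s\le2-2\beta$ | $n^{-\beta}$ |
| $2-2\beta<s<2$ | $n^{-2\beta/(2\beta+s)}$ |
| $s\ge2$ | $\big(n(\ln n)^{2/s}\big)^{-\beta/(1+\beta)}$ |

The exponent is always more than twice that of [1, Proposition 1]. For $\beta=s=1$ it rises from $1/6$ to $2/3$. The assumption $\gamma\rho<1/2$ of [1] is not needed.

**Remark 3.** For independent samples the three exponents follow from [4,5]. Even there, Theorem 2 removes their logarithmic loss in the first row, gains a logarithmic factor in the third, and gives the exact dependence on $\delta$. The rates of [8,10] do not cover targets outside $\mathcal H$, although they do cover smoother targets, which we do not consider. Theorem 3 is a worst-case statement: further assumptions on the kernel, or estimators that leave $\mathcal H$, can improve the first row [3,5].

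## 4. Proof of main results

In Lemmas 1–4 and the proof of Theorem 1 we rescale so that $\kappa=M=1$, and $C$ denotes universal constants. We assume $m\ge\tau$. Otherwise $\lambda\ge\lambda_0\ge1$, so $\|f_{\mathbf z,\lambda}\|_\infty\le1$ and (3) is trivial. Put
$$\eta(z)=y-f^*(x),\qquad b=n\lambda,\qquad G=\Gamma(\lambda)+e,\qquad A=m(T+\lambda).$$
For any finite list $I$ of data points let
$$V_I=m\lambda+\sum_{i\in I}K_{x_i}\otimes K_{x_i},\qquad f_I=V_I^{-1}\sum_{i\in I}y_iK_{x_i},\qquad u_I=f_I-f^*.$$
For $I=[m]=\{1,\dots,m\}$ this gives $f_I=f_{\mathbf z,\lambda}$. We write $\|g\|_V^2=\langle g,Vg\rangle_K$. The Cauchy–Schwarz inequality gives
$$\Big\|\sum_{i\in I}c_iK_{x_i}+m\lambda g\Big\|_{V_I^{-1}}^2\le\sum_{i\in I}c_i^2+m\lambda\|g\|_K^2,\tag{4}$$
and, for probability measures $\nu,\nu'$ and Hilbert-valued $\varphi$,
$$\|\nu\varphi-\nu'\varphi\|^2\le2\|\nu-\nu'\|_{TV}\,(\nu+\nu')\|\varphi\|^2.\tag{5}$$

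We use four lemmas. The first three adapt known techniques, and the fourth is the main new step.

**Lemma 1.** *If $\varphi$ is Hilbert-valued and $\|\varphi\|\le B$, then for $I\subset[m]$,*
$$\mathrm E\Big\|\sum_{i\in I}(\varphi(z_i)-\pi\varphi)\Big\|^2\le8\tau|I|\,\pi\|\varphi\|^2+C\tau^2B^2.$$
*The last term can be omitted for a stationary chain.*

**Proof.** We may assume $\pi\varphi=0$. By (1) and (5), $|\pi\langle\varphi,P^k\varphi\rangle|\le2\sqrt{d_k}\,\pi\|\varphi\|^2$. The quantity $\mathrm E\langle\varphi(z_i),\varphi(z_{i+k})\rangle$ equals $\pi\langle\varphi,P^k\varphi\rangle$ under stationarity, and differs from it by at most $CB^2d_kd_{i-1}$ in general. Sum over pairs, using $\sum_{k\ge0}\sqrt{d_k}=2\tau$. □

The next lemma is a Bernstein inequality; see [11] for related matrix inequalities. Its proof combines the Poisson equation, as in Glynn and Ormoneit [12], with the dimension-free device of Hsu et al. [13]. It uses the following consequence of Lieb's theorem, due to Tropp [14]: for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
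$$\mathrm E\operatorname{Tr}\exp(H+X)\le\operatorname{Tr}\exp(H+\ln\mathrm Ee^X).\tag{6}$$

**Lemma 2.** *Let $\Phi$ map $\mathcal Z$ measurably to self-adjoint operators on a separable Hilbert space, with $\|\Phi\|_{HS}\le1$. For $I\subset[m]$ and $0<\theta\le1/32$ put*
$$Y=\frac\theta\tau\sum_{i\in I}(\Phi(z_i)-\pi\Phi)-128\theta^2n\,\pi\Phi^2.$$
*Then $\operatorname{Prob}\{\lambda_{\max}(Y)>v\}\le C(1+\theta^2n\,\pi\|\Phi\|_{HS}^2)e^{-v}$ for $v>0$. If $\Phi$ is real-valued, then $\mathrm Ee^Y\le e$.*

**Proof.** By finite-rank compression and Fatou's lemma we may work in a finite dimension $d$. Fix $a\in[\tau]$. The sequence $\zeta_i=z_{a+(i-1)\tau}$ is a chain with kernel $Q=P^\tau$. Let $w_i$ be the indicator of $a+(i-1)\tau\in I$, let $r=\lceil n\rceil$, and put $\Delta_k=Q^k-\pi$. Define
$$\Psi_i=\sum_{k\ge0}\big[w_{i+k}\Delta_k\Phi+32\theta(1-2^{-k})\Delta_k\Phi^2\big],\qquad W=64\pi\Phi^2+32\sum_{k\ge1}2^{-k}\Delta_k\Phi^2 .$$
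Then $\|\Psi_i\|\le6$ and
$$\Psi_i-Q\Psi_{i+1}=w_i(\Phi-\pi\Phi)+\theta(W-64\pi\Phi^2).\tag{7}$$
By (5), $\Phi^4\preceq\Phi^2$ and Cauchy–Schwarz,
$$\Psi_i^2\preceq16\sum_{k\ge0}2^{-k}(Q^k\Phi^2+\pi\Phi^2),\qquad\text{so that}\qquad Q\Psi_i^2\preceq W.$$
The martingale differences $X_i=\Psi_{i+1}(\zeta_{i+1})-Q\Psi_{i+1}(\zeta_i)$ satisfy $\|\theta X_i\|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\ln\mathrm E[e^{\theta X_i}\mid\zeta_1,\dots,\zeta_i]\preceq\theta^2W(\zeta_i)$.

Let $Y_a=\sum_{i\le r}(\theta X_i-\theta^2W(\zeta_i))$. Iterating (6) gives $\mathrm E\operatorname{Tr}e^{Y_a}\le d$. Together with (1) this yields
$$\mathrm E\operatorname{Tr}(e^{Y_a}-1-Y_a)\le\theta^2\sum_{i\le r}\mathrm E\operatorname{Tr}W(\zeta_i)\le1+128\theta^2n\,\pi\|\Phi\|_{HS}^2.$$
By convexity of trace functions, both bounds hold for $\bar Y=\tau^{-1}\sum_aY_a$. Telescoping with (7) leaves a boundary term of norm at most $12\theta$, so $Y\preceq\bar Y+1$. The scalar claim follows. The tail bound follows from Markov's inequality, because $e^x-1-x\ge0$ for all $x$. □

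We use two special cases. For $t\ge1$, each holds with probability at least $1-Ce^{-t}$:
$$\sum_{i\le m}\varphi(z_i)\le2m\,\pi\varphi+128\tau Bt\qquad(0\le\varphi\le B),\tag{8}$$
$$\Big\|\sum_{i\in I}(\varphi(z_i)-\pi\varphi)\Big\|^2\le C\big(\tau mt\,\pi\|\varphi\|^2+\tau^2B^2t^2\big)\qquad(\|\varphi\|\le B).\tag{9}$$
For (8) take $\Phi=\varphi/B$ and $\theta=1/128$. For (9) adjoin an orthogonal unit vector $e_0$ and take $\Phi=(\varphi\otimes e_0+e_0\otimes\varphi)/(\sqrt2B)$, $\theta=\min\{1/32,\,B\sqrt{t/(n\pi\|\varphi\|^2)}\}$ and $v=2t$.

**Lemma 3.** *Let $b,t\ge1$ and $\Lambda=1+t/b$. For a sufficiently large universal $C_1$ put*
$$R=C_1\Lambda^2\big(mD(\lambda)+\tau(G+t)\big),\qquad\Theta=C_1(\Lambda+b^{-1}\ln G).$$
*Fix $I\subset[m]$ with $|I|\ge3m/4$, and write $V=V_{[m]}$, $u=u_{[m]}$. With probability at least $1-Ce^{-t}$:*

(i) $\Theta^{-1}A\preceq V_I\preceq V\preceq\Theta A$;

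(ii) $\tau m\operatorname{Tr}(TV_I^{-1})\le R$;

(iii) $\sum_{i\le m}u(x_i)^2+m\lambda\|f_{\mathbf z,\lambda}\|_K^2\le R/4$ *and* $m\|u\|_\pi^2\le\Theta R/4$.

**Proof.** (i) Let $v=2(b+t+\ln G)$ and $\mu=2048v/n\ge\lambda$. Put
$$\Phi=\mu(T+\mu)^{-1/2}(K_x\otimes K_x)(T+\mu)^{-1/2}.$$
Then $\|\Phi\|_{HS}\le1$, $\Phi^2\preceq\Phi$ and $\pi\|\Phi\|_{HS}^2\le\mu G$. Apply Lemma 2 to $\pm\Phi$ with $\theta=1/256$. Except with probability $CvGe^{-v}\le Ce^{-t}$,
$$\pm\sum_{i\in I}(K_{x_i}\otimes K_{x_i}-T)\preceq\frac m2T+\frac m8(T+\mu),$$
and likewise for $[m]$. Hence $A\preceq(8+\mu/\lambda)V_I$ and $V\preceq(2+\mu/\lambda)A$.

(ii) Concavity of $\ln\det$ and (8) give
$$\ln\det\frac V{m\lambda}\le\Gamma(\lambda)+\sum_{i\le m}\|K_{x_i}\|_{A^{-1}}^2\le C\Lambda G.\tag{10}$$
Put $A_I=|I|T+m\lambda$ and $F=A_I-V_I$. By the resolvent identity,
$$|I|\operatorname{Tr}(TV_I^{-1})=\operatorname{Tr}((V_I-m\lambda)V_I^{-1})+\operatorname{Tr}(FA_I^{-1})+\operatorname{Tr}(FV_I^{-1}FA_I^{-1}).$$
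The first term is at most the left side of (10), and the second is at most $G$. The third is at most $\|FA_I^{-1/2}\|_{HS}^2/(m\lambda)$. Apply (9) to $\varphi=(K_x\otimes K_x)A_I^{-1/2}$, for which $B^2=1/(m\lambda)$ and $\pi\|\varphi\|_{HS}^2\le G/|I|$. This bounds the third term by $C(Gt/b+t^2/b^2)\le C\Lambda^2G$.

(iii) Fix $f\in\mathcal H$, let $\bar f$ be its truncation to $[-2,2]$, and put $\psi=2\eta\bar f-\bar f^2$. Since $|\eta|\le2$, we have $2\eta f-f^2\le\psi$ and $|\psi|\le6|\bar f|\le12$. Also $\pi\psi=-\pi\bar f^2$. Lemma 2 with $\Phi=\psi/12$ and $\theta=1/384$ gives, with $c_0=1/4608$,
$$\mathrm E\exp\Big\{\frac{c_0}\tau\sum_{i\le m}\big(2\eta(z_i)f(x_i)-f(x_i)^2\big)\Big\}\le e.$$
We now use the method of mixtures (see [15]). Integrate over $f$ in a finite-dimensional subspace against the Gaussian density proportional to $\exp(-c_0m\lambda\|f\|_K^2/\tau)$, and let the subspace increase to $\mathcal H$. With $\xi=\sum_{i\le m}\eta(z_i)K_{x_i}$, Fatou's lemma gives
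$$\mathrm E\Big[\det(V/m\lambda)^{-1/2}\exp\big(c_0\|\xi\|_{V^{-1}}^2/\tau\big)\Big]\le e.$$
By Markov's inequality and (10), $\|\xi\|_{V^{-1}}^2\le C\tau(\Lambda G+t)$ with probability at least $1-Ce^{-t}$.

Let $g=f^*-f_\lambda$. Since $\|g\|_\infty^2\le2+2D(\lambda)/\lambda$, (8) gives
$$\sum_{i\le m}g(x_i)^2+m\lambda\|f_\lambda\|_K^2\le C\Lambda(mD(\lambda)+\tau t).$$
Moreover $V(f_{\mathbf z,\lambda}-f_\lambda)=\xi+\sum_ig(x_i)K_{x_i}-m\lambda f_\lambda$. So (4) gives $\|f_{\mathbf z,\lambda}-f_\lambda\|_V^2\le CR/C_1$. The triangle inequality and (i) complete the proof. □

It remains to remove the factor $\Theta$ from (iii). Exchanging several test points with the sample is a known way to bound high moments for stable compression schemes [16]. Algorithm (2) is not such a scheme, and the counting argument below takes the place of that property.

**Lemma 4.** *Let the data consist of a fixed finite list of points and $k$ independent stationary trajectories ("blocks") of length $\ell$, where $m/2\le k\ell\le m$. Let $V,f,u$ be formed from these data as above. Put $C_2=2^{22}$, and suppose that $q\in\mathbb N$, $\Theta\ge1$, $R\ge\tau G$ and*
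$$b\ge C_2q,\qquad k\ge C_2q\Theta,\qquad G\ge C_2q^4\Theta,\qquad L\ge C_2.\tag{11}$$
*Let $\mathcal B$ be the event that*
$$\sum_{\rm data}u(x)^2+m\lambda\|f\|_K^2\le R,\quad mT\preceq\Theta V,\quad\tau m\operatorname{Tr}(TV^{-1})\le R,\quad LR\le m\|u\|_\pi^2\le\Theta R.$$
*Then $\operatorname{Prob}(\mathcal B)\le(864/L)^q$.*

**Proof.** *Step 1: adding blocks.* Fix data in $\mathcal B$ and write $\|\cdot\|_*=\|\cdot\|_{V^{-1}}$. For a block $\omega$ let $|g|_\omega^2=\sum_{z\in\omega}g(x)^2$. For a fresh block $\omega$ put
$$a=|u|_\omega,\qquad\phi=\sum_{z\in\omega}u(x)K_x,\qquad\xi=\sum_{z\in\omega}\eta(z)K_x.$$
Then $\sigma^2:=\mathrm Ea^2=\ell\|u\|_\pi^2$ satisfies $L\ell R/m\le\sigma^2\le\Theta R/k$. We also have
$$\|K_x\|_*^2\le\frac1{m\lambda},\qquad\|\pi(uK_x)\|_*^2\le\frac\Theta m\|u\|_\pi^2,\qquad\|u\|_\infty^2\le2+\frac{2R}{m\lambda}.$$
Lemma 1 therefore gives
$$\mathrm Ea^4\le\sigma^2R\Big(\frac\Theta k+\frac{16}G+\frac{16}b\Big),\qquad\mathrm E\|\phi\|_*^2\le\sigma^2\Big(\frac8b+\frac\Theta k\Big),\qquad\mathrm E\|\xi\|_*^2\le\frac{32\sigma^2}L.$$
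For an independent copy $\xi'$, apply Lemma 1 conditionally to the function $\eta(z)(V^{-1}\xi')(x)$. This gives
$$\mathrm E\langle\xi,\xi'\rangle_*^2\le\frac{32\tau\ell\Theta}m\,\mathrm E\|\xi'\|_*^2\le\frac{1024\,\Theta\sigma^4}G.$$

Call $q$ fresh blocks $\omega_1,\dots,\omega_q$ *regular* if
$$0<a_i^2\le\frac Rq,\qquad\|\phi_i\|_*^2\le\frac{a_i^2}{16q},\qquad\|\xi_i\|_*^2\le\frac{a_i^2}{32}\qquad\text{for all }i,\tag{12}$$
$$|\langle\xi_i,\xi_{i'}\rangle_*|\le\frac{a_ia_{i'}}{32q}\qquad\text{for }i\ne i'.\tag{13}$$
Reweight the law of each fresh block by the density $a^2/\sigma^2$. Under the new law, a given block violates (12) with probability at most
$$\sigma^{-2}\big(qR^{-1}\mathrm Ea^4+16q\,\mathrm E\|\phi\|_*^2+32\,\mathrm E\|\xi\|_*^2\big)\le1/2 .$$
Conditionally on (12), the blocks remain independent, and a given pair violates (13) with probability at most $4(32q)^2\cdot1024\,\Theta/G\le q^{-2}$. Regularity thus has new probability at least $2^{-q-1}\ge4^{-q}$. Under the original law this means
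$$\mathrm E\Big[\mathbf 1_{\rm regular}\prod_{i\le q}a_i^2\Big]\ge\Big(\frac{\sigma^2}4\Big)^q\ge\Big(\frac{LR}{8k}\Big)^q.\tag{14}$$

*Step 2: removing them by levels.* Suppose the fresh blocks are regular. For $j\ge0$ let $\alpha_j=2^{-j}\sqrt{R/q}$, and give block $i$ the *level* $j$ if $\alpha_j/2<a_i\le\alpha_j$. Form $V_j,f_j,u_j$ from the original data and the fresh blocks of level at least $j$. Then
$$V_j\succeq V,\qquad V_j(f_j-f)=\sum_{i:\,a_i\le\alpha_j}(\xi_i-\phi_i).$$
By (12) and (13), the sum of these $\xi_i$ and the sum of these $\phi_i$ each have $\|\cdot\|_*$-norm at most $\sqrt q\,\alpha_j/4$. Consequently
$$\|f_j-f\|_V\le\|f_j-f\|_{V_j}\le\sqrt q\,\alpha_j/2.\tag{15}$$
If block $i$ has level $j$, then
$$a_i|u_j|_{\omega_i}\ge\sum_{z\in\omega_i}u(x)u_j(x)=a_i^2+\langle\phi_i,f_j-f\rangle_K\ge a_i(a_i-\alpha_j/8).$$
Hence $|u_j|_{\omega_i}>\alpha_j/4$.

Let $N_j$ count all blocks $\omega$ used in $f_j$ for which $|u_j|_\omega>\alpha_j/4$. At most $q$ of them are fresh. By (15), at most $16q$ original blocks have $|f_j-f|_\omega>\alpha_j/8$. The others are original blocks with $|u|_\omega>\alpha_j/8$. Summing geometric series,
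$$\sum_{j\ge0}\alpha_j^2N_j\le17q\sum_{j\ge0}\alpha_j^2+\frac43\cdot64\sum_{\omega\text{ original}}|u|_\omega^2\le108R.\tag{16}$$

*Step 3: counting.* Now fix all $k+q$ blocks, indexed by a set $U$, and forget which are fresh. For $U'\subset U$ let $\mathcal M_j(U')$ be the set of $\omega\in U'$ with $|u_{U'}|_\omega>\alpha_j/4$, where $u_{U'}$ is formed from $U'$ and the fixed list.

A *schedule* of size $q$ and budget $B$ is a sequence of sets $S_0,S_1,\dots$ such that, with $U_0=U$ and $U_{j+1}=U_j\setminus S_j$,
$$S_j\subset\mathcal M_j(U_j),\qquad\sum_j|S_j|=q,\qquad\sum_j\alpha_j^2|\mathcal M_j(U_j)|\le B.$$
Its weight is $\prod_j\alpha_j^{2|S_j|}$. We claim that the total weight of all schedules is at most $B^q/q!$.

By monotone convergence it suffices to allow removals at finitely many levels. We induct on their number, for all sets, starting levels, sizes and budgets. The case of no levels is immediate. Let $N=|\mathcal M_0(U)|$ and $w=\alpha_0^2N$. If $w>B$ there are no schedules. Otherwise, choosing $S_0$ first and applying the induction hypothesis bounds the total weight by
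$$\sum_{r=0}^q\binom Nr\alpha_0^{2r}\frac{(B-w)^{q-r}}{(q-r)!}\le\sum_{r=0}^q\frac{w^r(B-w)^{q-r}}{r!\,(q-r)!}=\frac{B^q}{q!}.$$

Consider a $q$-set $S\subset U$ such that $U\setminus S$ satisfies $\mathcal B$ and $S$ is regular with respect to it. By Step 2, the partition of $S$ into levels is a schedule of budget $108R$, with weight at least $\prod_{i\in S}a_i^2$. Different sets give different schedules. Since the $k+q$ blocks are exchangeable, (14) yields
$$\operatorname{Prob}(\mathcal B)\Big(\frac{LR}{8k}\Big)^q\le\binom{k+q}q^{-1}\frac{(108R)^q}{q!}\le\Big(\frac{108R}k\Big)^q.\qquad\square$$

**Proof of Theorem 1.** Let $b\ge C_2$ and $t\ge1$. Take $R,\Theta,u$ from Lemma 3, and put $q=\lfloor b/C_2\rfloor$ and $L=C_2e^{t/q}$. We show that, with probability at least $1-Ce^{-t}$,
$$m\|u\|_\pi^2\le C(\Lambda+L)R.\tag{17}$$
Since $\Lambda\le e^{t/b}$ and $L\le C_2e^{2C_2t/b}$, the choice $t=\ln(C/\delta)$ then gives (3).

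Let $C_3$ be a large universal constant. If $\ln G\le C_3(b+t)$, then $\Theta\le C\Lambda$, and (17) follows from Lemma 3(iii). So assume $\ln G>C_3(b+t)$. Then $q\le\ln G$, $\Theta\le C\ln G$ and $G^{-1/8}\le e^{-t}$. By the choice of $C_3$, we may also assume that $G$ exceeds any required universal constant. Finally, $n\ge1/\lambda\ge G/2$.

*Step 1: independent blocks.* We use blocking, as in Yu [17], with several positions for the gaps. Put $J=\lfloor G^{1/4}\rfloor$ and $h=\lfloor m/J^2\rfloor\ge\tau\sqrt G/4$. Divide the first $J^2h$ indices into $J^2$ consecutive cells of length $h$. For $j\in[J]$, let $H_j$ be the union of the cells whose number is congruent to $j$ modulo $J$, and let $I_j=[m]\setminus H_j$.

The set $I_j$ has at least $3m/4$ elements. It consists of $k=J-1$ blocks of length $\ell=(J-1)h$ and two possibly empty end pieces, separated by gaps of length $h$. For large $G$, both $m/2\le k\ell\le m$ and (11) hold.

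By (1), the law of these data is within total variation $Jd_h\le1/G$ of a law under which the blocks are stationary and all pieces are independent. Let $\mathcal B_j$ be the event of Lemma 4 for the data $I_j$. Conditioning on the end pieces under that law, we obtain
$$\operatorname{Prob}(\mathcal B_j)\le(864/L)^q+1/G\le2e^{-t}.\tag{18}$$

*Step 2: deleting the gaps.* Let $\xi_j=\sum_{i\in H_j}\eta(z_i)K_{x_i}$. Lemma 1 gives
$$\mathrm E\|\xi_j\|_{A^{-1}}^2\le C\tau(G/J+1/b)\le CR/J.$$
Let $\Omega_j$ be the event that Lemma 3(i),(ii) hold for $I_j$ and that $\|\xi_j\|_{A^{-1}}^2\le R/\sqrt J$. Then $\operatorname{Prob}(\Omega_j^c)\le Ce^{-t}$.

Suppose that Lemma 3(iii) holds and $m\|u\|_\pi^2>4LR$. The sets $H_j$ are disjoint, so at least $J/2$ indices $j$ satisfy $\sum_{i\in H_j}u(x_i)^2\le R/(2J)$. Take such a $j$ and suppose that $\Omega_j$ holds. We have
$$V_{I_j}(f_{\mathbf z,\lambda}-f_{I_j})=\xi_j-\sum_{i\in H_j}u(x_i)K_{x_i},\qquad V_{I_j}^{-1}\preceq\Theta A^{-1}\preceq\Theta^2V_{[m]}^{-1}.$$
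By (4), for large $G$,
$$\|f_{\mathbf z,\lambda}-f_{I_j}\|_{V_{I_j}}^2\le\frac{2\Theta R}{\sqrt J}+\frac{\Theta^2R}J\le\frac R{4\Theta}.$$
In particular $m\|f_{\mathbf z,\lambda}-f_{I_j}\|_\pi^2\le R/4$. The triangle inequality now gives
$$\sum_{i\in I_j}u_{I_j}(x_i)^2+m\lambda\|f_{I_j}\|_K^2\le R,\qquad LR\le m\|u_{I_j}\|_\pi^2\le\Theta R.$$
Thus $\mathcal B_j$ occurs.

*Step 3: averaging.* If Lemma 3(iii) holds and $m\|u\|_\pi^2>4LR$, then by Step 2 at least $J/2$ of the events $\mathcal B_j\cup\Omega_j^c$ occur. Markov's inequality and (18) give
$$\operatorname{Prob}\{m\|u\|_\pi^2>4LR\}\le Ce^{-t}+\frac2J\sum_{j=1}^J\operatorname{Prob}(\mathcal B_j\cup\Omega_j^c)\le Ce^{-t}.$$
This proves (17). □

**Proof of Theorem 2.** Constants may now depend on the parameters listed in the theorem. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T$.

Let $s<2$. The unit ball of $\mathcal H$ contains a $j$-dimensional $L^2(\pi)$-ball of radius $\sqrt{\mu_j}$. Comparing volumes gives $2^j\le\mathcal N(\sqrt{\mu_j}/2)$ when $\mu_j>0$. So $\mu_j\le Cj^{-2/s}$, and
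$$\Gamma(\lambda)\le\int_0^\infty\ln(1+Cx^{-2/s}/\lambda)\,dx\le C\lambda^{-s/2}.$$

Let $s\ge2$. Choose points $p_1,p_2,\dots$ for as long as possible so that each $K_{p_j}$ is at distance more than $\varepsilon$ from the span of its predecessors. The Gram–Schmidt vectors $e_j$ satisfy $e_i(p_i)>\varepsilon$, and $e_j(p_i)=0$ for $j>i$. They are therefore more than $\varepsilon$ apart in the supremum norm, and the process stops after $d\le\mathcal N(\varepsilon/2)$ steps. Every $K_x$ is then within $\varepsilon$ of a $d$-dimensional subspace, so $\sum_{j>d}\mu_j\le\varepsilon^2$. For $\lambda\le1$, choose $\varepsilon$ with $C_s(\varepsilon/2)^{-s}=\frac12\ln(e/\lambda)$. Then $d\le\sqrt{e/\lambda}$ and
$$\Gamma(\lambda)\le d\ln(1+\kappa^2/\lambda)+\varepsilon^2/\lambda\le C\lambda^{-1}\big(\ln(e/\lambda)\big)^{-2/s}.$$

In both cases $\Gamma(\lambda_n)/n\le C\lambda_n^\beta$. For the chosen $\lambda$ we have $\Gamma(\lambda)\le\Gamma(\lambda_n)$ and $D(\lambda)\le C\mathcal R(n,\delta)$. Also $\ln(2/\delta)/n\le\mathcal R(n,\delta)$. Theorem 1 completes the proof. □

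**Proof of Theorem 3.** *Step 1: the kernel.* Let $\mathcal X$ consist of the square $[-1,1]^2$, the points $p_j=(2+1/j,0)$ for $j\ge1$, and their limit. Let $K(x,x')=x\cdot x'$ on the square, let $K(p_j,p_j)=\sigma_j^2$, and let $K=0$ otherwise, where
$$\sigma_j^2=j^{1-2/s}\quad(s<2),\qquad\sigma_j^2=(\ln(1+j))^{-2/s}\quad(s\ge2).$$
Since $\sigma_j\downarrow0$, this is a Mercer kernel. The entropy of diagonal operators is classical; we check the bound we need.

Given $f$ in the unit ball, round its two linear coefficients toward zero to multiples of $\varepsilon/2$, and each $f(p_j)$ toward zero to a multiple $k_j\varepsilon$. This gives an $\varepsilon$-net in the unit ball. The linear part takes at most $(1+4/\varepsilon)^2$ values. Put $\vartheta(v)=\ln\sum_{k\in\mathbb Z}e^{-vk^2}$. Since $\sum_jk_j^2\varepsilon^2/\sigma_j^2\le1$, the logarithm of the number of sequences $(k_j)$ is at most
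$$2\varepsilon^{-s}+\sum_{j:\,\sigma_j\ge\varepsilon}\vartheta(2\varepsilon^{2-s}/\sigma_j^2).$$
For $s<2$ the sum is at most $\varepsilon^{-s}\int_0^\infty\vartheta(2x^{2/s-1})\,dx$, and the integral is finite. For $s\ge2$ it is at most $\sum_j\vartheta(2\ln(1+j))<\infty$. As $\mathcal N(\varepsilon)=1$ for $\varepsilon\ge\kappa$, the space has complexity exponent $s$.

Below we use the stationary chain of Example 1 with $p=\min\{1,3/\tau\}$. It has mixing time $\tau$, since $(1-p)^\tau\le e^{-3}$. Its expected number of fresh readings is at most $1+pm\le4n$.

*Step 2: the term $(\ln(2/\delta)/n)^\beta$.* Put $w=\ln(2/\delta)/(32n)$ and $a=(w^{\beta-1}/2)^{1/2}$. Let $\pi_\pm$ give mass $1-w$ to $z^\circ=((\sqrt w,0),a\sqrt w)$ and mass $w$ to $((1,\pm1),0)$. The linear function with coefficients $(a,\mp a)$ fits both points. Comparing it with the zero function gives
$$D(\lambda)\le w^{\beta-1}\min\{w,\lambda\}\le\lambda^\beta.$$
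Under either distribution, all $m$ observations equal $z^\circ$ with probability
$$(1-w)(1-pw)^{m-1}\ge e^{-8nw}=(\delta/2)^{1/4}>\delta.$$
On this sample, $\hat f$ restricts on the square to a linear function with coefficients $(v_1,v_2)$. If $v_1<a/2$, its excess error is at least $(1-w)wa^2/4$ under both distributions. If $v_1\ge a/2$, then $|v_1\pm v_2|\ge a/2$ for one sign, and the excess error under that distribution is at least $wa^2/4$. In either case it is at least $w^\beta/16$.

*Step 3: the term $\lambda_n^\beta$.* Put $d=\lceil n\lambda_n^\beta\rceil$ and now $w=\sigma_d^2/d$. The definitions give $d\le Cn\lambda_n^\beta$ and $w\ge c\lambda_n$. Let $a^2=c'\lambda_n^\beta$, with $c'\le1/32$ so small that $a^2\le w^\beta$. For $\nu\in\{\pm1\}^d$, let $x$ be uniform on $p_1,\dots,p_d$, and let $y\in\{\pm1\}$ have conditional mean $a\nu_j$ at $p_j$. Then
$$D(\lambda)\le a^2\min\{1,\lambda/w\}\le\lambda^\beta.$$

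We follow Assouad's method [18]. Suppose $\nu$ and $\nu'$ differ in one coordinate. Revealing the times of the fresh readings shows that the Kullback–Leibler divergence between the two sample laws is at most $4n\cdot4a^2/d\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So, on average over $\nu$, each sign of $\hat f(p_j)$ is wrong with probability at least $1/4$.

For some $\nu$, therefore, at least $d/8$ signs are wrong with probability at least $1/7>\delta$. The excess error is then at least $a^2/8$. This step does not use $\hat f\in\mathcal H$. Taking the larger of the bounds from Steps 2 and 3 proves the theorem. □

**Remark 4.** In Step 2 replace $z^\circ$ by $((\sqrt\lambda,0),1)$, where $\lambda\le w$. With probability greater than $\delta$, algorithm (2) returns the coefficients $(1/(2\sqrt\lambda),0)$ and has excess error at least $w/(4\lambda)$. The bracket in (3) is at most $C\ln(2+w/\lambda)$. Hence (3) cannot hold with a constant prefactor when $\lambda$ is of smaller order than $\tau\ln(2/\delta)/m$.

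## 5. Conclusions

We proved an oracle inequality for least-square regularized regression with uniformly ergodic Markov chain samples and an arbitrary initial distribution. Under the approximation and covering conditions of [1], it gives the rate $\mathcal R(m/\tau,\delta)$. In the worst case this rate is optimal, up to constants, among all estimators with values in $\mathcal H$.

Some questions remain. Our numerical constants are large, and the choice of $\lambda$ uses $\beta$, $s$ and a bound on the mixing time. We have not determined the best prefactor in (3) for $\lambda<\lambda_0\ln(2/\delta)$. It would also be useful to know whether Theorem 1 extends to geometrically ergodic chains without a logarithmic loss.
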